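# Lowering the Dimension of Real-valued Sentences via Polynomial Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-dimensional sentence of a real-valued logic constrains the joint values of $k$ formulas. Fagin, Riegel and Gray asked whether each increase in $k$ adds expressive power, even when Boolean combinations of lower-dimensional sentences are allowed. We show that it does in Łukasiewicz and Gödel logic. The answer is different in the logic with product conjunction, the negation $1-x$, and the constant $1/2$. There, every sentence on $n$ atoms is equivalent to the majority of $O(n^{10})$ two-dimensional sentences whose formulas depend only on $n$. The reason is a theorem about polynomials: there are $O(n^{10}/\varepsilon^2)$ polynomial maps $\mathbb C^n\to\mathbb C^2$ under which every finite set retains, on average, at least a $1-\varepsilon$ fraction of its cardinality. It follows that every function of $n$ variables is a finite sum of bivariate functions of fixed polynomials. These bivariate functions, and the sets of values in the sentences, are allowed to be arbitrary. We prove that the collapse fails if the sets must be Borel. Whether dimension two can be lowered to one remains open.

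**Significance.** Systems that reason with real truth values usually track a few values at a time. This work shows that what can be expressed in this way depends sharply on whether the logic can multiply.

---

Reasoning with real truth values requires a language for saying which combinations of values are possible. Fagin, Riegel and Gray [1] supplied such a language. Their sentences name $k$ formulas and an arbitrary set in which the $k$-tuple of values must lie, and they gave one complete axiomatization for essentially all real-valued logics. The completeness proof places all relevant formulas in a single sentence, so it uses unbounded $k$. This raises the question of whether large $k$ is needed at all. It is shown in [1] that dimension two exceeds dimension one in Łukasiewicz and Gödel logic. Higher dimensions, and all comparisons with Boolean combinations, are left there as open problems.

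The question is a relative of Hilbert's thirteenth problem. Formulas play the role of inner functions in a superposition, and the sets of allowed values play the role of outer functions. Kolmogorov [3] showed that continuous functions of many variables are sums of univariate functions of fixed continuous inner functions. His inner functions are highly irregular, and when the outer functions are continuous, they cannot be made continuously differentiable [4]. Formulas of the common logics define very regular functions, such as piecewise linear functions and polynomials. One would therefore expect every dimension to be needed. For polynomials, this expectation turns out to be false.

**This paper.** Let $\mathsf P$ be the logic whose conjunction is $xy$, whose negation is $1-x$, and which has the truth constant $1/2$. We prove the following.

1. For every $n$ and $0<\varepsilon<1$, there are $m=O(n^{10}/\varepsilon^2)$ polynomial maps $F_1,\dots,F_m:\mathbb C^n\to\mathbb C^2$, given by formulas of $\mathsf P$, such that
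$$\frac1m\sum_{i=1}^m|F_i(X)|\ge(1-\varepsilon)|X|\qquad\text{for every finite }X\subseteq\mathbb C^n.$$
The maps do not depend on $X$ or on its size, and $X$ need not be a Cartesian product. This is our main theorem.
2. Every function $f:\mathbb C^n\to\mathbb R$ is a finite sum $\sum_i g_i\circ F_i$ with fixed polynomial maps $F_i:\mathbb C^n\to\mathbb C^2$. The $g_i$ need not be continuous, but they can be taken bounded if $f$ is bounded.
3. In $\mathsf P$, every sentence is a Boolean combination of two-dimensional sentences. This fails if the sets of allowed values must be Borel.
4. In every piecewise linear logic, including Łukasiewicz and Gödel logic, there is for each $k$ a $(k+1)$-dimensional sentence that is not a Boolean combination of $k$-dimensional sentences. This settles the open problems on dimension in [1].
5. Every expansion of weighted Łukasiewicz logic by continuous piecewise polynomial connectives is either piecewise linear or collapses to dimension two.

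The proof of the main theorem is arithmetic. We carry out a Kolmogorov-style construction on the logarithms of the absolute values of certain polynomials, rather than on the coordinates of a point. A single polynomial map then performs the construction at all absolute values of a number field simultaneously. Two points with the same image are typically forced to be close at so many absolute values that the product formula makes them equal.

**Overview.** Section 1 has the definitions, and Section 2 treats piecewise linear logics. In Section 3 we construct the polynomial maps, and in Section 4 we prove the main theorem. In Section 5 we derive the superposition theorem, the collapse, and the dichotomy. Section 6 deals with Borel sets and lists open problems. Section 7 discusses related work.

## 1. Models and sentences

A *real-valued logic* is a set of connectives, each of which is a function $[0,1]^r\to[0,1]$ for some $r\ge0$. A *model* for the atoms $A_1,\dots,A_n$ is a point $x\in[0,1]^n$, and each formula $\sigma$ has a value $\sigma(x)$.

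Following [1], a *$k$-dimensional sentence* is an expression $(\sigma_1,\dots,\sigma_k;S)$, where the *components* $\sigma_i$ are formulas and the *information set* $S$ is any subset of $[0,1]^k$. It is true at $x$ if $(\sigma_1(x),\dots,\sigma_k(x))\in S$. Sentences are either true or false, and we form finite Boolean combinations of them in the classical way.

We say that the *hierarchy is strict* for a logic if, for every $k\ge1$, some $(k+1)$-dimensional sentence is not equivalent to any Boolean combination of $k$-dimensional sentences. In our lower bounds, we may assume that the Boolean combination uses no extra atoms, since these can be set to $0$.

A function on a cube is *piecewise polynomial* if the cube can be partitioned into finitely many pieces, each defined by finitely many strict or weak linear inequalities, on each of which the function is a polynomial. It is *piecewise linear* if these polynomials are affine. A logic is piecewise linear if its connectives are, and then so are all of its formulas. Łukasiewicz and Gödel logic are piecewise linear.

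A *$\mathsf P$-polynomial* is a polynomial obtained from the variables and the constant $1/2$ by the operations $(f,g)\mapsto fg$ and $f\mapsto1-f$. These are exactly the polynomials defined by formulas of $\mathsf P$. They have rational coefficients, so we can evaluate them in any field of characteristic zero.

We say that $x\in X$ *collides in $X$* under a map $F$ if $F(x)=F(x')$ for some other $x'\in X$.

## 2. Piecewise linear logics

We use Gallai's theorem [5]: for every finite $V\subseteq\mathbb Z^e$ and every number of colors, there is a finite $W\subseteq\mathbb Z^e$ such that each coloring of $W$ contains a monochromatic set $a+dV$, with $d$ a positive integer. The way we apply it comes from the lower bound of Chandra, Furst and Lipton for multiparty protocols [6].

**Theorem 2.1.** *Let $k\ge1$ and $n=k+1$, and let $U\subseteq[0,1]^n$ be the open ball with radius $1/4$ and center $o=(1/2,\dots,1/2)$. In a piecewise linear logic, $(A_1,\dots,A_n;U)$ is not equivalent to a Boolean combination of $k$-dimensional sentences.*

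**Proof.** Assume that it is equivalent to a Boolean combination of $\gamma_1,\dots,\gamma_m$, where without loss of generality $m\ge2$. The components of $\gamma_i$ define a piecewise linear map $G_i:[0,1]^n\to[0,1]^k$. Outside finitely many hyperplanes, all the $G_i$ are locally affine, and only finitely many linear parts occur. Choose a nonzero vector $v$ in the kernel of each linear part.

A sphere is not covered by finitely many hyperplanes. So there is a point $z\in\partial U$ near which each $G_i$ is affine, with a kernel vector $v_i$ such that $\langle z-o,v_i\rangle\ne0$. Rescale so that $2\langle z-o,v_i\rangle=1$. For $t\in\mathbb Z^m$, let
$$x(t)=z+\delta\Big(\tfrac12v_1+\sum_it_iv_i\Big).$$
Then $|x(t)-o|^2-\frac1{16}=\delta(\frac12+\sum_it_i)+O(\delta^2)$. Hence, on any fixed finite set of vectors $t$, and for small $\delta>0$, we have two facts. First, $x(t)\in U$ if and only if $\sum_it_i<0$. Second, the truth value of $\gamma_i$ at $x(t)$ does not depend on $t_i$.

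Apply Gallai's theorem in the lattice $\{t:\sum_it_i=0\}$, with $2^m$ colors and $V=\{\mathbf e_i-\mathbf e_1:1\le i\le m\}$, where the $\mathbf e_i$ are the unit vectors. Choose $\delta$ so that the two facts hold on $W$ together with the finitely many points $a-d\mathbf e_1$ for which $a+dV\subseteq W$.

Color $t\in W$ by the truth values of $\gamma_1,\dots,\gamma_m$ at $x(t)$, and let $a+dV$ be monochromatic. Put $b=a-d\mathbf e_1$. Each point $b+d\mathbf e_i$ has the color of $a$ and differs from $b$ only in coordinate $i$. So each $\gamma_i$ has the same truth value at $x(b)$ as at $x(a)$. But $x(b)\in U$ and $x(a)\notin U$, a contradiction. $\square$

## 3. The polynomial maps

Fix $n\ge1$ and $0<\varepsilon<1$, and let
$$T=n(n+1)/2,\qquad N=3T,\qquad L=\lceil120n^5/\varepsilon\rceil .$$
We construct $L^2$ maps $F_{s,d}=(w_s,g_{s,d})$, where $1\le s,d\le L$. The first coordinate is a product of $N$ factors. At an absolute value where this product is small, the second coordinate will usually reveal how the smallness is shared among the factors.

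### The first coordinate

Let
$$y(\xi;x)=\prod_{l=1}^n(1-\xi^lx_l).$$
This has degree at most $T$ in $\xi$. If $l$ is the first coordinate in which $x$ and $x'$ differ, then
$$y(\xi;x)-y(\xi;x')\equiv(x'_l-x_l)\xi^l\pmod{\xi^{l+1}}.\tag{1}$$

Let $c_s=2^{-e_s}$, where the positive integers $e_1<\dots<e_L$ will be chosen in Section 4. We use $i=(t,a)$ to index the $N$ pairs with $1\le t\le T$ and $a\in\{2,4,8\}$. Define
$$y_{s,t}(x)=y(c_s^t;x),\qquad z_{s,i}(x)=1-\frac{y_{s,t}(x)}a,\qquad w_s(x)=\prod_iz_{s,i}(x).$$
For $x\ne x'$, the difference in (1) is a nonzero polynomial of degree at most $T$ that vanishes at $0$. It has fewer than $T$ nonzero roots. Therefore
$$x\ne x'\ \Longrightarrow\ y_{s,t}(x)\ne y_{s,t}(x')\ \text{ for some }t.\tag{2}$$

### The second coordinate

Let
$$\Omega=\Big\{p\in\mathbb R^N:\sum_ip_i=1,\ \|p\|_1\le3\Big\}.$$
The next lemma gives $L$ partitions of $\Omega$ into small cells. Each is described by a decision list of half-spaces, and no point is near a cell boundary in more than $N$ of them.

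**Lemma 3.1.** *There are an integer $J$ and linear forms $\ell_{d,j}$ on $\mathbb R^N$ with integer coefficients, for $1\le d\le L$ and $1\le j\le J$, with the following properties.*

*(a) For each $d$ and $p\in\Omega$, some $\ell_{d,j}(p)$ is positive. Let $j_d(p)$ be the largest such $j$.*

*(b) If $p,p'\in\Omega$ and $j_d(p)=j_d(p')$, then $\|p-p'\|_1\le1/N$.*

*(c) Call $p$ clear for $d$ if $|\ell_{d,j}(p)|\ge1$ for every $j$. Then each $p\in\Omega$ is clear for all but at most $N$ values of $d$.*

**Proof.** In this proof, $|\cdot|$ is the Euclidean norm, which is at most $3$ on $\Omega$. Choose $\rho>0$ with $8\sqrt{N\rho}\le1/N$. Choose rational points $q_1,\dots,q_J\in\Omega$ such that every point of $\Omega$ is within $\rho$ of one of them, and number them so that $|q_1|\le\dots\le|q_J|$. We begin with the affine functions
$$\ell_{d,j}(p)=\langle q_j,p\rangle-|q_j|^2+\theta_{d,j},\qquad\theta_{d,j}\in[4\rho,5\rho]\cap\mathbb Q .$$

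Given $p\in\Omega$, choose $k$ with $|p-q_k|\le\rho$. Then $\ell_{d,k}(p)\ge-3\rho+4\rho>0$, which proves (a). For $j=j_d(p)$ we have $j\ge k$, and so $|p|^2-|q_j|^2\le|p|^2-|q_k|^2\le6\rho$. Since $\ell_{d,j}(p)>0$,
$$|p-q_j|^2=|p|^2-|q_j|^2-2\big(\langle q_j,p\rangle-|q_j|^2\big)\le6\rho+2\theta_{d,j}\le16\rho .$$
So two points with the same index are at $\ell^1$-distance at most $8\sqrt{N\rho}$. This proves (b).

Any $N+1$ of the functions $\ell_{d,j}$ have linearly dependent linear parts. A common zero would therefore impose a nontrivial affine equation on their constants $\theta_{d,j}$. Choose the constants to avoid these finitely many equations. By compactness, there is $\eta>0$ such that at each point of $\Omega$, at most $N$ of the functions have absolute value less than $\eta$.

Finally, multiply each constant term by $\sum_ip_i$, which changes nothing on $\Omega$. Then multiply all the forms by an integer that exceeds $1/\eta$ and clears denominators. This gives (c). $\square$

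Let $\Lambda\ge1$ be an integer that bounds every $|\ell_{d,j}|$ on $\Omega$. Let $R=\Lambda+2$ and $M=\Lambda R^J+1$, and define
$$\alpha_{d,j}(u)=M\sum_iu_i-R^j\ell_{d,j}(u).$$
This form is at least $1$ on $\Omega$. Since $\Omega$ contains the unit vectors, its coefficients $\alpha_{d,j,i}$ are positive integers. Define
$$\mu_{s,d,j}=\prod_iz_{s,i}^{\,\alpha_{d,j,i}},\qquad g_{s,d}=1-\prod_{j=1}^J(1-\mu_{s,d,j}),\qquad F_{s,d}=(w_s,g_{s,d}).$$
Both coordinates of $F_{s,d}$ are $\mathsf P$-polynomials. In logical terms, $w_s$ is the conjunction of the $z_{s,i}$, and $g_{s,d}$ is a disjunction of conjunctions of them.

### What a collision implies at one absolute value

Let $|\cdot|$ be an absolute value on a field of characteristic zero. Fix $s$, and let $x$ be a point with $w_s(x)\ne0$. Write
$$u_i=-\log|z_{s,i}(x)|,\qquad r=\sum_iu_i=-\log|w_s(x)| .$$
We say that $x$ is *readable* for $(s,d)$ if $r>0$, and the vector $p=u/r$ lies in $\Omega$ and is clear for $d$. We use primes for the corresponding quantities at a point $x'$.

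**Lemma 3.2.** *Assume that $F_{s,d}(x)=F_{s,d}(x')$, so that $r=r'$, and that both points are readable for $(s,d)$. If the absolute value is archimedean, assume also that $r\ge J+1$. Then*
$$\sum_i\min(u_i,u_i')\ge\Big(1-\frac1{2N}\Big)r .$$

**Proof.** We omit the subscripts $s$ and $d$. Let $j=j_d(p)$. Since $p$ is clear,
$$R^j\le R^j\ell_j(p)\le\Lambda R^j.\tag{3}$$
For $k<j$ we have $R^k\ell_k(p)\le\Lambda R^{j-1}\le R^j-2$. For $k>j$ we have $R^k\ell_k(p)\le0\le R^j-2$. Now $|\mu_k(x)|=e^{-r\alpha_k(p)}$. It follows that $|\mu_k(x)|\le e^{-r}$ for all $k$, and that $|\mu_k(x)|\le e^{-r}|\mu_j(x)|$ for $k\ne j$.

When we expand $g$, we obtain $\mu_j$ plus fewer than $2^J$ other terms, each of absolute value at most $e^{-r}|\mu_j(x)|$. In the nonarchimedean case, $|g(x)|=|\mu_j(x)|$. In the archimedean case, $2^Je^{-r}<1/2$, so $\log|g(x)|$ is within $\log2$ of $\log|\mu_j(x)|$. In both cases,
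$$\Big|M+\frac{\log|g(x)|}r-R^j\ell_j(p)\Big|<1 .$$

The intervals in (3), for different $j$, are at distance at least $2$ from each other. So $r$ and $|g(x)|$ determine $j$, and hence $j_d(p)=j_d(p')$. By Lemma 3.1(b),
$$\sum_i\min(p_i,p_i')=1-\tfrac12\|p-p'\|_1\ge1-\frac1{2N}.$$
Multiplying by $r$ gives the lemma. $\square$

## 4. Heights and collisions

We recall the standard facts that we need [7, Chapter 1]. Let $K$ be a number field. For each place $v$, let $|\cdot|_v$ extend the ordinary or a $p$-adic absolute value of $\mathbb Q$. We write
$$\int f=\sum_v\frac{[K_v:\mathbb Q_v]}{[K:\mathbb Q]}\,f(v).$$
The places above any one place of $\mathbb Q$ have total weight $1$. The *product formula* says that $\int\log|\beta|_v=0$ for $\beta\ne0$.

The *height* of $\beta$ is $h(\beta)=\int\log^+|\beta|_v$, where $\log^+=\max(0,\log)$. It does not depend on $K$, and it satisfies
$$h(1/\beta)=h(\beta),\qquad h(\beta\beta')\le h(\beta)+h(\beta'),\qquad h(\beta\pm\beta')\le h(\beta)+h(\beta')+\log2 .$$
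A root of a monic polynomial has height at most $\log2$ plus the sum of the heights of the coefficients. For $x\in K^n$, let
$$\lambda_v(x)=\sum_l\log^+|x_l|_v,\qquad H(x)=\int\lambda_v(x)=\sum_lh(x_l).$$

### Points of small height

**Lemma 4.1.** *For every $B$, if $e_s$ is sufficiently large in terms of $n$ and $B$, then $w_s$ is injective on $\{x\in\overline{\mathbb Q}^n:H(x)\le B\}$.*

**Proof.** Let $\chi(Y)=(1-Y/2)(1-Y/4)(1-Y/8)$, and let $W(\xi;x)=\prod_{t=1}^T\chi(y(\xi^t;x))$. Then $w_s(x)=W(c_s;x)$. Let $x\ne x'$ first differ in coordinate $l$. By (1), the factors with $t\ge2$ agree for $x$ and $x'$ modulo $\xi^{l+1}$. Hence
$$W(\xi;x)-W(\xi;x')\equiv\chi(1)^{T-1}\chi'(1)(x_l'-x_l)\xi^l\pmod{\xi^{l+1}}.$$
Since $\chi(1)\ne0$ and $\chi'(1)\ne0$, this difference is a nonzero polynomial in $\xi$. Its coefficients are fixed rational polynomials in $x$ and $x'$. If $H(x),H(x')\le B$, then its roots have height bounded in terms of $n$ and $B$. But $h(c_s)=e_s\log2$. $\square$

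### Points of large height

In Lemmas 4.2–4.4, we fix $k\le L$ and the constants $c_1,\dots,c_k$, and we consider only $s\le k$. All points lie in $K^n$ for some number field $K$.

An *error function* is a function $\kappa(v)\ge0$ that depends only on the place of $\mathbb Q$ below $v$, and vanishes for all but finitely many places of $\mathbb Q$. We write $O_v(1)$ for a quantity bounded by an error function, and $O(1)$ for a quantity bounded by a constant. These bounds may depend on $n$, $L$, $J$ and $c_1,\dots,c_k$. They never depend on $K$ or on the points. Thus $\int O_v(1)=O(1)$.

By the triangle inequality,
$$\log^+|y_{s,t}(x)|_v\le\lambda_v(x)+O_v(1),\qquad\log^+|z_{s,i}(x)|_v\le\lambda_v(x)+O_v(1).\tag{4}$$
So $y_{s,t}(x)$ and $z_{s,i}(x)$ have height at most $H(x)+O(1)$, and
$$h(w_s(x))\le NH(x)+O(1).\tag{5}$$

We apply the notation of Section 3 at each place, writing $u_i(v)$ and $r(v)$. If $w_s(x)\ne0$, then the product formula gives
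$$\int_{r(v)>0}r(v)=h(w_s(x)).\tag{6}$$
Let $b_{s,d}(x)$ be the part of this integral that comes from places where $x$ is not readable for $(s,d)$. If $w_s(x)=0$, let $b_{s,d}(x)=0$.

**Lemma 4.2.** *For each $x$ there are numbers $E_1(x),\dots,E_k(x)\ge0$ such that*
$$\sum_{s\le k}E_s(x)\le nT\,H(x),\tag{7}$$
$$h(w_s(x))\ge N\big(H(x)-E_s(x)\big)-O(1),\tag{8}$$
$$\frac1L\sum_db_{s,d}(x)\le NE_s(x)+\frac{N^2}LH(x)+O(1).\tag{9}$$

**Proof.** If $c\ne c'$ are rational, then $1$ and $\beta$ are rational linear combinations of $1-c\beta$ and $1-c'\beta$, with coefficients that depend only on $c$ and $c'$. So there is an error function $\kappa$ such that, for all $t$, $l$, $\beta$, and all distinct $s,s'\le k$,
$$\max(1,|\beta|_v)\le e^{\kappa(v)}\max\big(|1-c_s^{tl}\beta|_v,\ |1-c_{s'}^{tl}\beta|_v\big).$$
Call $s$ *exceptional at $v$* if, for some $t$ and $l$,
$$|1-c_s^{tl}x_l|_v<e^{-\kappa(v)}\max(1,|x_l|_v).$$
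Each pair $(t,l)$ accounts for at most one $s$. So at most $nT$ values of $s$ are exceptional at $v$. Let $E_s(x)$ be the integral of $\lambda_v(x)$ over the places where $s$ is exceptional. Then (7) holds.

If $s$ is not exceptional at $v$, then $\log|y_{s,t}(x)|_v\ge\lambda_v(x)-n\kappa(v)$ for every $t$. Consequently, there is an error function $\kappa'$ such that at these places,
$$\lambda_v(x)>\kappa'(v)\ \Longrightarrow\ |z_{s,i}(x)|_v>1\ \text{ and }\ \log|z_{s,i}(x)|_v\ge\lambda_v(x)-O_v(1)\ \text{ for all }i.\tag{10}$$
It follows that $\log^+|w_s(x)|_v\ge N\lambda_v(x)-O_v(1)$ at every place where $s$ is not exceptional. (This is trivial when $\lambda_v(x)\le\kappa'(v)$.) Integrating gives (8).

For (9), we may assume that $w_s(x)\ne0$. Consider first a place where $r>0$ and $u/r\notin\Omega$. There $\|u\|_1>3r$. Since $\|u\|_1=r+2\sum_i\log^+|z_{s,i}(x)|_v$, inequality (4) gives
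$$r<\sum_i\log^+|z_{s,i}(x)|_v\le N\lambda_v(x)+O_v(1).$$
Because $r>0$, some $|z_{s,i}(x)|_v$ is less than $1$. By (10), either $s$ is exceptional at $v$, or $\lambda_v(x)\le\kappa'(v)$. So these places contribute at most $NE_s(x)+O(1)$ to each $b_{s,d}(x)$.

At any other place with $r>0$, the vector $u/r$ lies in $\Omega$ and does not depend on $d$. By Lemma 3.1(c), it fails to be clear for at most $N$ values of $d$. By (6), these places contribute at most $(N/L)\,h(w_s(x))$ to the average over $d$. Now (9) follows from (5). $\square$

The next lemma is the key step. It says that, up to the error terms, a point can collide only with a point of substantially larger height.

**Lemma 4.3.** *If $x\ne x'$ and $F_{s,d}(x)=F_{s,d}(x')$, then*
$$\tfrac32H(x)\le H(x')+NE_s(x)+b_{s,d}(x)+b_{s,d}(x')+O(1).$$

**Proof.** If $w_s(x)=0$, then (8) gives $NH(x)\le NE_s(x)+O(1)$, which suffices since $N\ge3$. So assume that $w_s(x)\ne0$. Let
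$$o_i(v)=\max\big(0,\min(u_i(v),u_i'(v))\big),\qquad I=\sum_i\int o_i .$$
We estimate $I$ from both sides.

Apply Lemma 3.2 at all places where its hypotheses hold. The archimedean places with $0<r<J+1$ contribute at most $J+1$ to (6). So by (6) and (8),
$$\begin{aligned}I&\ge\Big(1-\frac1{2N}\Big)h(w_s(x))-b_{s,d}(x)-b_{s,d}(x')-O(1)\\&\ge\big(N-\tfrac12\big)H(x)-NE_s(x)-b_{s,d}(x)-b_{s,d}(x')-O(1).\end{aligned}\tag{11}$$

By (2), there is $t$ such that $y=y_{s,t}(x)$ and $y'=y_{s,t}(x')$ are distinct. Consider the three indices $i=(t,a)$. For each of them, $y-y'=a\,(z_{s,i}(x')-z_{s,i}(x))$. Hence
$$o_i(v)\le\log^+\big(1/|y-y'|_v\big)+O_v(1).$$
Also, $y$ cannot be close to two of the numbers $2,4,8$ at once. Precisely, for $a\ne a'$ we have $a\,z_{s,(t,a)}-a'z_{s,(t,a')}=a-a'$. So at each place, all but at most one of the three numbers $o_{(t,a)}(v)$ are $O_v(1)$. Therefore
$$\sum_a\int o_{(t,a)}\le h(y-y')+O(1)\le H(x)+H(x')+O(1).$$
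For each of the other $N-3$ indices, we use $\int o_i\le h(z_{s,i}(x))\le H(x)+O(1)$. Thus
$$I\le(N-2)H(x)+H(x')+O(1).\tag{12}$$
Comparing (11) and (12) proves the lemma. $\square$

For a finite set $X$, define its average loss at $s$ to be
$$\Delta_s(X)=\frac1L\sum_{d=1}^L\big(|X|-|F_{s,d}(X)|\big).$$
Let $\Gamma=6nTN+4N^2+1$. Since $T\le n^2$, we have $\Gamma\le55n^5$.

**Lemma 4.4.** *Let $B\ge0$. For every sufficiently large $B'$, depending only on $B$ and on the data fixed above, the following hold.*

*(a) If $X\subseteq\overline{\mathbb Q}^n$ is finite and $H\ge B'$ on $X$, then $\sum_{s\le k}\Delta_s(X)\le\Gamma|X|$.*

*(b) If $H(x)\ge B'$, then there are at most $2nT$ values $s\le k$ such that $w_s(x)=w_s(x')$ for some $x'$ with $H(x')<B$.*

**Proof.** For (a), assume that $X$ is nonempty, and choose $K$ with $X\subseteq K^n$. Fix $(s,d)$, and let $Y$ be the set of points that collide in $X$ under $F_{s,d}$. There is a permutation $\tau$ of $Y$ that has no fixed points and preserves $F_{s,d}$. Sum Lemma 4.3 over the pairs $(x,\tau x)$. Since $\sum_{x\in Y}H(\tau x)=\sum_{x\in Y}H(x)$, we obtain
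$$\frac12\sum_{x\in Y}H(x)\le\sum_{x\in X}\big(NE_s(x)+2b_{s,d}(x)+O(1)\big).$$

Let $\pi(x)$ be $1/L$ times the number of pairs $(s,d)$, with $s\le k$, for which $x$ collides in $X$. Average the last inequality over $d$ and sum over $s$. By (7), (9) and $k\le L$,
$$\sum_{x\in X}H(x)\pi(x)\le\sum_{x\in X}\big((6nTN+4N^2)H(x)+O(1)\big).$$
If $B'$ is large, the right side is at most $\Gamma\sum_{x\in X}H(x)$. So some $x\in X$ has $\pi(x)\le\Gamma$. Removing this point decreases $\sum_{s\le k}\Delta_s(X)$ by exactly $\pi(x)$. Part (a) follows by induction on $|X|$.

For (b), assume that $w_s(x)=w_s(x')$ and $H(x')<B$. By (5) and (8), we have $E_s(x)\ge H(x)-B-O(1)$. If $B'$ is large, this is at least $H(x)/2$. By (7), that can happen for at most $2nT$ values of $s$. $\square$

### The main theorem

**Theorem 4.5.** *Let $n\ge1$, $0<\varepsilon<1$, and $m=\lceil120n^5/\varepsilon\rceil^2$. There are maps $F_1,\dots,F_m:\mathbb C^n\to\mathbb C^2$, whose coordinates are $\mathsf P$-polynomials, such that every finite $X\subseteq\mathbb C^n$ satisfies*
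$$\frac1m\sum_{i=1}^m|F_i(X)|\ge(1-\varepsilon)|X| .$$

**Proof.** The maps are the $F_{s,d}$. We choose their constants along with thresholds $0=B_0<B_1<\dots<B_L$. Given $B_{k-1}$, use Lemma 4.1 to choose $e_k$, larger than the earlier exponents, so that $w_k$ is injective on the points with $H\le B_{k-1}$. Then choose $B_k>B_{k-1}$ so that Lemma 4.4 holds for $k$, with $B=B_{k-1}$ and $B'=B_k$. Put $B_{L+1}=\infty$.

Assume first that $X\subseteq\overline{\mathbb Q}^n$. For $0\le k\le L$, let
$$X_k=\{x\in X:B_k\le H(x)<B_{k+1}\},\qquad Y_k=X_{k-1}\cup X_k,$$
where $X_{-1}=\emptyset$. Note that if $s\ge k+2$, then $w_s$ is injective on $X_0\cup\dots\cup X_k$.

Order $X$ by increasing height, breaking ties arbitrarily. For any map $F$, the loss $|X|-|F(X)|$ is the number of points that have the same image as an earlier point. If $x\in X_k$ is such a point, then the earlier point either lies in $Y_k$ or has height less than $B_{k-1}$. We bound the two contributions to $\sum_s\Delta_s(X)$ separately.

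For a given $k$, the first contribution is at most $\sum_s\Delta_s(Y_k)$. The terms with $s\le k-1$ sum to at most $\Gamma|Y_k|$, by Lemma 4.4(a). The terms with $s=k$ and $s=k+1$ are each at most $|Y_k|$, and the later terms vanish. Summing over $k$ gives at most $2(\Gamma+2)|X|$.

For a given $x\in X_k$, the second case can occur for at most $2nT$ values $s\le k$, by Lemma 4.4(b). It can also occur for $s=k+1$, but not for larger $s$. So the second contribution is at most $(2nT+1)|X|$. Altogether,
$$\sum_{s=1}^L\Delta_s(X)\le(2\Gamma+2nT+5)|X|\le117n^5|X|\le\varepsilon L|X| .$$
This is the desired inequality.

Now let $X\subseteq\mathbb C^n$ be any finite set. Consider the $\mathbb Q$-algebra generated by the coordinates of its points and the inverses of all nonzero differences of these coordinates. By the Nullstellensatz, this algebra has a homomorphism to $\overline{\mathbb Q}$. The homomorphism maps $X$ bijectively onto a set $X'\subseteq\overline{\mathbb Q}^n$, and it commutes with each $F_{s,d}$. So $|F_{s,d}(X)|\ge|F_{s,d}(X')|$, and the result for $X'$ gives the result for $X$. $\square$

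The same proof works over every field of characteristic zero. For $n\ge3$, no such theorem holds over $\overline{\mathbb F}_p$: for suitable large $q$, the set $\mathbb F_q^n$ is sent into $\mathbb F_q^2$ by all of the maps. Nor does one hold for linear maps, because a long grid generated by vectors in their kernels has a proportionally small image under each of them.

We have bounded only the number of maps. Their degrees and the heights of their coefficients are very large.

## 5. Lowering the dimensionality

We pass from finite sets to functions by the duality argument that underlies Sternfeld's uniformly separating families [8] and Ismailov's closed paths [9].

**Theorem 5.1.** *Let $0<\varepsilon<1/2$, and let $F_1,\dots,F_m$ be the maps of Theorem 4.5. For every function $f:\mathbb C^n\to\mathbb R$, there are functions $g_i:\mathbb C^2\to\mathbb R$ such that*
$$f(x)=\frac1m\sum_{i=1}^mg_i(F_i(x))\qquad\text{for all }x\in\mathbb C^n .$$
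*If $f$ is bounded, then we can take $\sup|g_i|\le\sup|f|/(1-2\varepsilon)$.*

**Proof.** Let $\nu:\mathbb C^n\to\mathbb R$ have finite support. For a map $F$, let $F_*\nu(y)=\sum_{F(x)=y}\nu(x)$. In each fiber, the absolute value of the sum is at least twice the largest absolute value minus the sum of the absolute values. Hence
$$\|F_*\nu\|_1\ge2\sum_y\max_{F(x)=y}|\nu(x)|-\|\nu\|_1=2\int_0^\infty\big|F(\{|\nu|>t\})\big|\,dt-\|\nu\|_1 .$$
Apply Theorem 4.5 to each of the finite sets $\{|\nu|>t\}$. We obtain
$$\frac1m\sum_i\|(F_i)_*\nu\|_1\ge(1-2\varepsilon)\|\nu\|_1 .\tag{13}$$

Let $Z$ be the space of finitely supported real functions on $\{1,\dots,m\}\times\mathbb C^2$, with the $\ell^1$ norm. Define $\Phi\nu\in Z$ by $\Phi\nu(i,y)=\frac1m(F_i)_*\nu(y)$. By (13), $\Phi$ is injective. So $\Phi\nu\mapsto\sum_xf(x)\nu(x)$ is a well-defined linear functional on the image of $\Phi$. Extend it to $Z$. If $f$ is bounded, then by (13) its norm is at most $\sup|f|/(1-2\varepsilon)$, and we use the Hahn–Banach theorem to preserve this bound.

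Let $g_i(y)$ be the value of the extension on the indicator of $(i,y)$. Taking $\nu$ to be the indicator of $x$ gives the formula for $f(x)$. $\square$

Since the $F_i$ have rational coefficients, the theorem restricts to real variables.

**Theorem 5.2.** *Let $n\ge1$, $0<\varepsilon<1/2$, and $m=\lceil240n^5/\varepsilon\rceil^2$. There are formulas $\varphi_1,\psi_1,\dots,\varphi_m,\psi_m$ of $\mathsf P$ with the following property. For every sentence $\gamma$ on $A_1,\dots,A_n$, there are sets $S_1,\dots,S_m\subseteq[0,1]^2$ such that, in every model, at least $(1-\varepsilon)m$ of the sentences $(\varphi_i,\psi_i;S_i)$ have the same truth value as $\gamma$. In particular, $\gamma$ is equivalent to their majority.*

**Proof.** Take the maps of Theorem 4.5 for $\varepsilon/2$, and let $\varphi_i,\psi_i$ define the coordinates of $F_i$. Let $f$ be $1$ on the models of $\gamma$ and $-1$ elsewhere. By Theorem 5.1, $f$ is the average of functions $g_i\circ F_i$ with $|g_i|\le1/(1-\varepsilon)$. Let $S_i=\{y\in[0,1]^2:g_i(y)>0\}$.

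If $f(x)=1$, then at least $(1-\varepsilon)m$ of the numbers $g_i(F_i(x))$ must be positive. If $f(x)=-1$, then at least that many must be negative. $\square$

The proof uses nothing about $\gamma$ except its set of models. So the theorem holds in every logic in which the connectives of $\mathsf P$ are definable.

We now show that, in a natural class of logics, Theorems 2.1 and 5.2 describe the only two possibilities. By *weighted Łukasiewicz logic* we mean the logic with negation $1-x$ and the weighted disjunctions $\min(1,w_1x_1+w_2x_2)$ of [1], for all real $w_1,w_2\ge0$.

**Theorem 5.3.** *Consider an expansion of weighted Łukasiewicz logic by continuous piecewise polynomial connectives. If all of its connectives are piecewise linear, then the hierarchy is strict. Otherwise, every sentence is equivalent to a Boolean combination of two-dimensional sentences.*

**Proof.** The first case is Theorem 2.1. For the second, it suffices to define the product.

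The constant $1$ is the disjunction of an atom and its negation, so all constants in $[0,1]$ are definable. More generally, every affine combination of formulas that takes its values in $[0,1]$ is definable. To see this, use negations to write it as $b+\sum_ja_j\sigma_j$ with $a_j\ge0$. For large $C$, we can form $\sum_j(a_j/C)\sigma_j$, and then add $b/C$, with no truncation. (If $b<0$, we negate, add $|b|/C$, and negate again.) Then we apply the weight $C$.

A continuous piecewise polynomial function that is affine on every piece with nonempty interior is piecewise linear. So some connective is a nonaffine polynomial on an open ball. Restricting it to a suitable segment gives a definable polynomial $G:[0,1]\to[0,1]$ of degree $e\ge2$.

The finite difference of order $e-2$ formed from the values $G(x/2+j/(2e))$, for $0\le j\le e-2$, is a polynomial in $x$ of degree exactly $2$. Hence $x^2$ is an affine combination of formulas, and so is definable. Finally,
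$$xy=2\Big(\frac{x+y}2\Big)^2-\frac{x^2}2-\frac{y^2}2 .\qquad\square$$

## 6. Dealing with Borel information sets

Theorem 5.2 makes full use of the freedom, granted in [1], to choose arbitrary information sets. We now show that this cannot be avoided.

**Theorem 6.1.** *Consider a logic whose connectives are polynomials, such as $\mathsf P$. For every $k\ge1$, there is a $(k+1)$-dimensional sentence with an open information set that is equivalent neither to a single $k$-dimensional sentence, nor to a Boolean combination of $k$-dimensional sentences with Borel information sets.*

**Proof.** Let $n=k+1$, and define
$$\phi(x_1,\dots,x_k)=\frac1{16k}\sum_{l=1}^k\exp(e^{x_l}),\qquad U=\{x\in(0,1)^n:x_n<\phi(x_1,\dots,x_k)\}.$$
Our sentence is $(A_1,\dots,A_n;U)$. We work in the open cube, which contains the graph $\Sigma$ of $\phi$ over $(0,1)^k$.

Assume that $U$ is a Boolean combination of finitely many sets $U_i=G_i^{-1}(S_i)$, where each $G_i:\mathbb R^n\to\mathbb R^k$ is polynomial. In either case of the theorem, we may assume that each $U_i$ has the Baire property: it is Borel, or it is $U$ itself.

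The Jacobian of $G_i$ has a nonzero kernel vector over the field of rational functions. Clearing denominators gives a nonzero polynomial vector field $V_i$ whose local flow preserves $G_i$, and hence preserves $U_i$.

The $3k$ functions $x_l$, $e^{x_l}$ and $\exp(e^{x_l})$ are algebraically independent, as their rates of growth show. So $x_1,\dots,x_k,\phi,\partial_1\phi,\dots,\partial_k\phi$ are algebraically independent. It follows that the analytic function $V_{i,n}-\sum_{l\le k}V_{i,l}\,\partial_l\phi$ does not vanish identically on $\Sigma$. We can therefore choose a point $z\in\Sigma$ at which every $V_i$ is transverse to $\Sigma$.

Let $O_i$ be the set of points that have a neighborhood in which $U_i$ is meager or comeager. This set is open, and it is dense by the Baire property. It is also invariant under the local flow of $V_i$. By transversality, that flow identifies a neighborhood of $z$ with the product of a piece of $\Sigma$ and an interval. Hence $O_i\cap\Sigma$ is open and dense in $\Sigma$ near $z$.

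So some $z'\in\Sigma$ lies in every $O_i$. In a small neighborhood of $z'$, each $U_i$ is meager or comeager, and therefore so is $U$. But both $U$ and its complement have interior points arbitrarily close to $z'$. This is a contradiction. $\square$

Shelah [10] showed that, if ZF is consistent, then so is ZF with dependent choice and the statement that every set of reals has the Baire property. In that theory, the proof above shows that the hierarchy for $\mathsf P$ is strict. So Theorem 5.2 cannot be proved from ZF and dependent choice alone. Theorem 4.5 concerns finite sets and does not have this limitation.

**Open problems:** Does Theorem 4.5 hold with $\mathbb C$ in place of $\mathbb C^2$? This would lower the dimension in Theorem 5.2 to one, if the maps were again $\mathsf P$-polynomials. Our proof needs one coordinate to fix the scale $r$ and another to read the vector $u/r$. Does the collapse hold without the truth constant? And what is the least number of maps, as a function of $n$ and $\varepsilon$?

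## 7. Related work

Multi-dimensional sentences are due to Fagin, Riegel and Gray [1], whose separation of dimensions one and two is the closest earlier result on their expressive power. Badia, Fagin and Noguera [2] extend the sentences and the axiomatization to first-order and modal logics.

The use of several partitions into small cells, with each point near a boundary in only a few of them, is Kolmogorov's idea [3]. Lemma 3.1 realizes it with decision lists [11], so that the cells can be read off from a maximum of linear forms. Sternfeld [8] and Ismailov [9] proved that bounded functions and arbitrary functions, respectively, can be represented with Kolmogorov's continuous inner functions. Theorem 5.1 obtains such representations with polynomial inner functions, at the cost of bivariate outer functions. It is consistent with the negative results of Vitushkin and Henkin [4], which assume continuous outer functions.

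The count in Lemma 4.3 is an arithmetic form of the argument behind Nevanlinna's uniqueness theorems [12]: two distinct functions cannot share too many values, because their difference would have too many zeros. Passing to a number field and summing over its places has recently been used for problems on distances and dot products in the plane [13, 14].

Theorem 4.5 can be viewed as a lossless condenser in characteristic zero whose number of seeds is independent of the size of the source. Over finite fields, Barak et al. [15] used sum-product estimates to obtain condensers with a constant number of seeds, which raise the entropy rate but lose entropy.

Work on polynomial expanders mostly concerns Cartesian products. For example, Garaev and Konyagin [16] give a polynomial in $n+2$ variables that takes at least a constant times $|A|^n$ values on $A^{n+2}$, for every finite $A\subseteq\mathbb C$. Pohoata [17] shows that a polynomial that is neither additive nor multiplicative can still lose a power of $|A|$. Poonen [18] obtains a polynomial injection $\mathbb Q^2\to\mathbb Q$, assuming the Bombieri–Lang conjecture. We know of no earlier finite family of dimension-lowering polynomial maps of $\mathbb C^n$ that retains a constant fraction of every finite set.

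## 8. Conclusions

In Łukasiewicz and Gödel logic, each additional dimension adds expressive power, even against Boolean combinations. With product conjunction, the negation $1-x$ and the constant $1/2$, Boolean combinations of two-dimensional sentences express everything, provided that information sets are unrestricted. For Borel information sets in that logic, every dimension is again needed. The collapse comes from a fact about polynomials that is independent of logic: in characteristic zero, a fixed finite family of maps to the plane is nearly injective, on average, on every finite set.
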